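# Exact asymptotics of $l_1$-based 1-bit compressed sensing with Gaussian measurements beyond replica symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original estimator of 1-bit compressed sensing minimizes the $l_1$-norm over those vectors of a sphere that reproduce the observed signs. This problem is non-convex, and its replica symmetric solution has been found to be unstable. We treat Gaussian measurements of a Gauss–Bernoulli signal, at any fixed measurement ratio and signal density. We prove that the minimum converges to a zero-temperature Parisi-type formula, and that the direction cosine of the estimate approaches the set of minimizers of that formula. One variance parameter in the formula can be capped at a large constant without changing the value. Under any finite cap, no finite number of steps of replica symmetry breaking is exact. The proof rests on a convexity property of the measurement term. It also gives the ground state, at fixed norm and overlap, for any Lipschitz separable penalty and a broad class of smooth convex losses, with no stability assumption.

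## 1. Introduction

Compressed sensing uses sparsity to estimate a high-dimensional signal from few linear measurements. In the 1-bit version of Boufounos and Baraniuk [1], only the sign of each measurement is kept. Their estimate is the vector of smallest $l_1$-norm on a sphere among those that agree with the signs. For this and related schemes, error bounds with unspecified constants are available [2, 3].

Xu and Kabashima [4] asked for the exact typical performance of the global minimum. They computed it under the replica symmetric (RS) ansatz and found the result unstable throughout the range they examined. They concluded that an exact answer must involve replica symmetry breaking (RSB). To our knowledge no such answer has been given, and even the existence of the limit was unproved.

Existing rigorous methods do not cover the problem. Gordon's comparison [5] is exact for convex programs [6], and for non-convex ones under a stability condition [7] of the type that fails here. RSB formulas were recently proved for perceptrons with the uniform Ising or spherical prior [8, 9], and for general spins with Gaussian Hamiltonians [10]. For perceptrons with arbitrary priors, Camilli, Contucci, Gerace and Mingione [11] proved one-sided RSB bounds, and obtained equality in a log-concave, replica symmetric setting. The present problem combines a non-convex prior that depends on the signal, a non-Gaussian Hamiltonian, hard constraints and zero temperature.

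The purpose of this paper is to solve it in the Gaussian model of [4]. Chen and Mourrat [9] showed that an interpolation bound and a cavity bound meet when one of the two single-body terms of the free energy is convex. They used the spin term, which is convex for Ising and spherical spins. Our main observation is that *the measurement term is convex whenever the loss is convex*, so that the prior may be arbitrary. We then show that finitely many steps of RSB, with a bounded variance parameter, never give the true minimum.

Section 2 defines the model and section 3 states the results for it. Section 4 gives the general theorem and the convexity lemma, and section 5 is a summary. The remaining proofs are in the appendices.

## 2. Problem setup

The entries of $x^0\in\mathbb R^N$ are independent with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, where $0<\rho\le1$. The $M\times N$ matrix $\Phi$ has independent $\mathcal N(0,1/N)$ entries, and $M/N\to\alpha\in(0,\infty)$. Given $y=\mathrm{sign}(\Phi x^0)$, consider

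$$f_N=\min\big\{N^{-1}\|x\|_1:\ y_\mu(\Phi x)_\mu\ge0\text{ for all }\mu,\ |x|=\sqrt N\big\}.\tag{1}$$

For a minimizer $\hat x$, put $m_N=\hat x\cdot x^0/(|\hat x||x^0|)$. The squared error between the normalized vectors is $2(1-m_N)$.

We write $\xi=x^0/\sqrt\rho$, and use the same letter for a single entry, so that $\mathbb E\xi^2=1$. The letter $z$ denotes standard Gaussian variables, and $h_-=\max(-h,0)$.

## 3. Performance assessment by a variational formula

A *$k$-step trial* $\tau=(\gamma,p)$, $k\ge0$, consists of numbers $0=\gamma_0\le\gamma_1\le\dots\le\gamma_k$ and $0=p_{-1}\le p_0\le\dots\le p_k$. Given a function $F=F_k$, define

$$F_{l-1}(h)=-\frac1{\gamma_l}\ln\mathbb E_z\,e^{-\gamma_lF_l(h+\sqrt{p_l-p_{l-1}}\,z)},\qquad T_{\gamma,p}F=F_{-1}(0).\tag{2}$$

A step with $\gamma_l=0$ is a plain average, and the value $-\infty$ is allowed.

For $|m|<1$, set

$$v=1-m^2,\qquad r(x)=|x|,\qquad w=m|z|,\qquad \ell_\chi(h)=h_-^2/(2\chi).\tag{3}$$

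The *signal term* is

$$A(\tau)=\sup_{\hat Q,\hat m\in\mathbb R}\mathbb E_\xi T_{\gamma,p}\phi,\qquad \phi(h)=\inf_{s\in\mathbb R}\Big\{r(m\xi+s)+\frac{\hat Q}2(s^2-v)-(h+\hat m\xi)s\Big\}.\tag{4}$$

The *measurement term* $B(\tau)$ is the infimum, over $\chi>0$ and $0\le q_0\le\dots\le q_k=v$, of

$$J=\alpha\,\mathbb E_wT_{\gamma,q}[\ell_\chi(w+\cdot)]+\frac{\chi p_k}2+\frac12\sum_{l=1}^k\gamma_l(p_lq_l-p_{l-1}q_{l-1}).\tag{5}$$

Finally, let

$$f(m)=\sup_{k,\tau}\{A(\tau)+B(\tau)\},\qquad f(1)=\mathbb E|\xi|,\qquad f(-1)=\infty.$$

**Theorem 1.** *In the model of section 2, for all $\alpha$ and $\rho$, the function $f$ is lower semicontinuous on $[-1,1]$, and $f_*=\min f$ satisfies $0<f_*<\mathbb E|\xi|$. In probability, and uniformly over the minimizers of (1),*

$$f_N\to f_*,\qquad \mathrm{dist}(m_N,\operatorname{argmin}f)\to0.$$

*In particular, if $f$ has a unique minimizer $m_*$, the squared error converges to $2(1-m_*)$.*

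For $k=0$, the substitution $x=m\xi+s$ turns the sum of (4) and (5) into the RS free energy of [4]. The parameters called $m,\hat q,\hat m$ there are $\sqrt\rho\,m$, $p_0$ and $(\hat m+\hat Qm)/\sqrt\rho$ here.

Let $f_{k,K}(m)$ be the supremum of $A+B$ over $k$-step trials with $p_k\le K$. No bound is placed on $\gamma$.

**Theorem 2.** *The following hold for all $\alpha>0$ and $0<\rho\le1$.*

*(a) There is $K_0=K_0(\alpha)$ such that $\inf_{|m|<1}\sup_kf_{k,K}(m)=f_*$ for every $K>K_0$.*

*(b) For all finite $k$ and $K$, $\ \inf_{|m|<1}f_{k,K}(m)<f_*$.*

Thus a large cap loses nothing, but under a cap infinitely many steps are needed. The reason is that at a finite-step optimum the de Almeida–Thouless stability parameter, which must not exceed one, would be at least $1+f_*/\hat Q$. This resembles the picture predicted for jamming in the perceptron [12]. The proof inserts an extra step at the top of the hierarchy, as Auffinger, Chen and Zeng [13] did for the Sherrington–Kirkpatrick model.

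## 4. Cavity approach for convex losses

Theorem 1 is deduced from a general result. Below, the $g_\mu$ are standard Gaussian vectors, the $\xi_i$ and $w_\mu$ are copies of random variables $\xi$ and $w$, and all of these are independent.

**Theorem 3.** *Let $r$ be Lipschitz. Let $\ell$ be convex, with $L$-Lipschitz derivative and $\ell\ge\ell(0)=0$. Assume $\mathbb E\xi^2=1$, $\mathbb Ew^4<\infty$, $m\in\mathbb R$, $v>0$ and $M/N\to\alpha\in(0,\infty)$. On $D_N=\{s\in\mathbb R^N:s\cdot\xi=0,\ |s|^2=Nv\}$, put*

$$\mathcal H(s)=\sum_{i\le N}r(m\xi_i+s_i)+\sum_{\mu\le M}\ell\big(w_\mu+g_\mu\cdot s/\sqrt N\big).$$

*Then $N^{-1}\min\mathcal H\to\sup_\tau\{A(\tau)+B(\tau)\}$ in probability, where (4) and (5) are taken with $\ell_\chi(h)=\min_u\{\ell(u)+(u-h)^2/(2\chi)\}$.*

This includes the square and Huber losses with non-convex penalties such as SCAD and MCP.

### 4.1. The convexity lemma

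Let $F$ be convex and bounded below, with Lipschitz derivative. Let $q_k=v$, and put $\gamma(t)=\gamma_l$ on $(q_{l-1},q_l]$. The recursion for $T_{\gamma,q}F$ solves

$$\partial_tF+\tfrac12(F''-\gamma F'^2)=0,\qquad F(v,\cdot)=F.$$

Prékopa's theorem and two differentiations of (2) give $0\le F''(t,\cdot)\le\sup F''$. As in [14], take a Brownian motion $W$ and set

$$X_0=w,\qquad dX_t=-\gamma(t)a^*_t\,dt+dW_t,\qquad a^*_t=F'(t,X_t).\tag{6}$$

Itô's formula gives $da_t^*=F''(t,X_t)\,dW_t$ and

$$\mathbb E_wT_{\gamma,q}[F(w+\cdot)]=\mathbb EF(X_v)+\frac12\int_0^v\gamma(t)\,\mathbb Ea_t^{*2}\,dt.\tag{7}$$

**Lemma 4.** *Let $F^*$ be the convex conjugate of $F$. Every square-integrable martingale $a$ in the filtration of $(w,W)$ satisfies*

$$\mathbb E_wT_{\gamma,q}[F(w+\cdot)]\ge\mathbb E\big[a_v(w+W_v)-F^*(a_v)\big]-\frac12\int_0^v\gamma(t)\,\mathbb Ea_t^2\,dt,$$

*with equality for $a=a^*$.*

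*Proof.* In (7), use $F(X_v)\ge a_vX_v-F^*(a_v)$. By the martingale property, $\mathbb Ea_vX_v=\mathbb Ea_v(w+W_v)-\int\gamma\,\mathbb Ea_ta^*_t\,dt$. Finally, $a_t^{*2}/2-a_ta^*_t\ge-a_t^2/2$. Both inequalities are equalities for $a=a^*$. ∎

Martingale duals of this type appear in Mourrat's un-inverted Parisi formula [15]. What matters here is that, for a convex loss, the dual is a supremum.

A *path* is a bounded nondecreasing function from $[0,1)$ to $[0,\infty)$. Paths named $q$ take values in $[0,v]$. If $q=q_l$ on $[\zeta_l,\zeta_{l+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$, set

$$V(q)=\mathbb E_wT_{(\zeta_1,\dots,\zeta_k,1),(q_0,\dots,q_k,v)}[\ell(w+\cdot)].$$

For this recursion the integral in Lemma 4 equals $\int_0^1du\int_{q(u)}^v\mathbb Ea_t^2\,dt$. Since $\Gamma_q(t)=\mathbb Ea_t^{*2}$ is nondecreasing, any two step paths satisfy

$$V(q')\ge V(q)+\frac12\int_0^1\Gamma_q(q(u))\,\big(q'(u)-q(u)\big)\,du.\tag{8}$$

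So $V$ is convex.

### 4.2. The formula at positive temperature

In this subsection $\ell$ is convex and bounded below, and its first three derivatives are bounded. Let $S$ be any finite subset of the sphere $|s|^2=nv$ in $\mathbb R^n$, and let $U:S\to\mathbb R$ be arbitrary. For a step path $p$ with jump points $\zeta$, define

$$\mathcal F(S,U,M)=-\frac1n\mathbb E\ln\sum_{s\in S}e^{-U(s)-\sum_{\mu\le M}\ell(w_\mu+g_\mu\cdot s/\sqrt n)},$$

$$\Psi_S(p)=\frac1nT_{\zeta,p}\Big[-\ln\sum_{s\in S}e^{h\cdot s-U(s)}\Big]+\frac{vp_k}2,\qquad C_\alpha(p)=\inf_q\Big\{\alpha V(q)-\frac12\int_0^1pq\Big\}.$$

Here (2) acts on $h\in\mathbb R^n$. The functionals $\Psi_S$ and $C_\alpha$ are $v/2$-Lipschitz in $L^1$, the first by Gaussian interpolation. By (8), $V$ is Lipschitz too. All three therefore extend to general paths.

**Proposition 5.** *(a) For a fixed step path $p$, as $n\to\infty$ with $M/n\to\alpha$, we have $\mathcal F(S,U,M)\ge\Psi_S(p)+C_\alpha(p)-o(1)$, uniformly in $S$ and $U$.*

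*(b) Fix $S$, $U$ and a positive integer $j$, and put $\alpha=j/n$. Extend $U$ additively to $S^b$. Then*

$$\limsup_{b\to\infty}\mathcal F(S^b,U,jb)\le\sup_{p\le\alpha\|\ell'\|_\infty^2}\{\Psi_S(p)+C_\alpha(p)\}.$$

For bounded losses, part (a) is essentially the bound (2.10) of [11]. Since $\Psi_{S^b}=\Psi_S$, part (b) shows that this bound is sharp for convex losses, whatever the block prior.

## 5. Summary

For Gaussian measurements of a Gauss–Bernoulli signal, we have determined the limit of the global minimum of the $l_1$-based scheme and characterized its error by a variational problem. With $p_k$ capped, no finite number of steps of RSB gives this limit.

Several questions remain open. We have not shown that $f$ has a unique minimizer, and Theorem 2(b) does not treat fixed $k$ with $K=\infty$. We also do not know whether the steps fill an interval, which would suggest that $f_*$ can be approached in polynomial time.

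## Appendix A. Proof of Proposition 5

### A.1. Standard facts

In this appendix $N$ is the dimension of the system. Brackets $\langle\cdot\rangle$ denote Gibbs averages, and $R_{ij}=s^i\cdot s^j/N$ is the overlap of two replicas. We use four facts from [16, chapters 1–4] and [17, chapter 14].

1. *Cascades.* Let $(\pi_\omega)$ be the Ruelle cascade with parameters $\zeta$, and let $h_\omega$ be a Gaussian field with covariance $p_{\omega\wedge\omega'}$. Then $-\mathbb E\ln\sum\pi_\omega e^{-F(h_\omega)}=T_{\zeta,p}F$. Given the root field, the variance of the logarithm is bounded in terms of $\zeta$. Reweighting by $e^{-F(h_\omega)}$ preserves the averaged law of the array $(\omega^i\wedge\omega^j)$, and $\omega^1\wedge\omega^2=l$ has probability $\zeta_{l+1}-\zeta_l$. Given this array, the fields along the sampled leaves follow (6), independently after branching.

2. *Perturbation.* Add $N^{1/3}\sum_d2^{-d}x_dH_d(s)$ to the exponent, where the $H_d$ are independent Gaussian fields with covariances $(R_{12}/v)^d$. This changes $\mathbb E\ln Z$ by $O(N^{2/3})$. Suppose $\mathbb E|\ln Z-\mathbb E\ln Z|\le C\sqrt N$ for all $x\in[0,3]^{\mathbb N}$. Then the error in each Ghirlanda–Guerra (GG) identity, averaged over uniform $x\in[1,2]^{\mathbb N}$, vanishes at a rate that depends on the system only through $C$.

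3. *Limiting arrays.* An overlap array satisfying the GG identities has $R_{12}\ge0$. If step paths converge in $L^1$ to the quantile function $q$ of $R_{12}$, their cascade arrays converge in law to the given array.

4. *Continuity.* Reweight a Gibbs measure by the exponential of a Lipschitz function of finitely many fresh Gaussian fields with bounded covariances. The mean logarithm of the normalizing factor is continuous in the law of the arrays of covariances and overlaps. So are the reweighted replica averages of bounded continuous functions.

The hypothesis of fact 2 holds in all systems below. This follows from fact 1, the Gaussian Poincaré inequality and the Efron–Stein inequality, because $\ell$ is Lipschitz and one extra measurement changes $\mathbb E\ln Z$ by $O(1)$.

By facts 1, 3 and 4, along any sequence of systems that satisfies the GG identities in the limit, with limiting path $q$,

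$$-\mathbb E\ln\big\langle e^{-\ell(w+g\cdot s/\sqrt N)}\big\rangle\to V(q).\tag{A.1}$$

### A.2. The interpolation bound

Here $N=n$. For $t\in[0,1]$, use a Poisson number of measurements with mean $tM$. Sum over $(s,\omega)$ with weights $\pi_\omega$, and add to the exponent the perturbation and the term

$$\sqrt{1-t}\,h_\omega\cdot s-(1-t)Nvp_k/2.$$

Up to $o(1)$, the free energy $\mathcal F_t$ equals $\Psi_S(p)$ at $t=0$ and $\mathcal F(S,U,M)$ at $t=1$. Poisson differentiation and Gaussian integration by parts give

$$\frac{d\mathcal F_t}{dt}=-\frac MN\mathbb E\ln\big\langle e^{-\ell(w+g\cdot s/\sqrt N)}\big\rangle-\frac12\mathbb E\langle p_{\omega^1\wedge\omega^2}R_{12}\rangle.$$

Let $q$ be the quantile function of $\max(R_{12},0)$. By fact 1 and the rearrangement inequality, the last expectation is at most $\int pq$. By fact 2, (A.1) and compactness, the first term differs from $\alpha V(q)$ by $o(1)$ on average over $(t,x)$. The averaged derivative is thus at least $C_\alpha(p)-o(1)$, which proves (a).

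### A.3. The cavity bound

We use the scheme of [18]. Let $N=nb$. Write $Z(b,M,c)$ for the perturbed partition function on $S^b$ with fields $c\,g_\mu\cdot s/\sqrt N$. Put $c_b=\sqrt{1+1/b}$ and $G_b=-\mathbb E\ln Z(b,jb,c_b)$.

Changing the covariance of every field by at most $\delta$ changes $\mathbb E\ln Z$ by $O(M\delta)$. Hence $G_b/N=\mathcal F(S^b,U,jb)+o(1)$. Likewise, in $G_{b+1}$ we may replace $c_{b+1}$ by $c_b$, and the perturbation by that of the first $b$ blocks, at a cost $o(1)$. With $M=jb$ this gives $G_{b+1}-G_b=I_1+I_2-I_3+o(1)$, where

$$I_1=-\mathbb E\ln\frac{Z(b+1,M+j,c_b)}{Z(b,M+j,1)},\quad I_2=-\mathbb E\ln\frac{Z(b,M+j,1)}{Z(b,M,1)},\quad I_3=-\mathbb E\ln\frac{Z(b,M,c_b)}{Z(b,M,1)}.$$

**Expansion.** Let $Y_\mu(s)=w_\mu+g_\mu\cdot s/\sqrt N$. In law, the numerators of $I_1$ and $I_3$ have arguments $Y_\mu+\eta_\mu/\sqrt N$, with fresh Gaussian fields $\eta_\mu$. In $I_1$ their covariance is $\varepsilon^1\cdot\varepsilon^2$, where $\varepsilon\in S$ is the new block. In $I_3$ it is $nR_{12}$. Both have variance $nv$. By Taylor's formula,

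$$\sum_\mu\big[\ell(Y_\mu+\eta_\mu/\sqrt N)-\ell(Y_\mu)\big]=\frac1{\sqrt N}\sum_\mu\ell'(Y_\mu)\eta_\mu+\frac{nv}{2N}\sum_\mu\ell''(Y_\mu)+o(1)\tag{A.2}$$

in $L^2(\mathbb E\langle\cdot\rangle)$. Both sides have bounded exponential moments of any fixed order as $N\to\infty$. So the error may be dropped inside the logarithms, and the increments are bounded uniformly in $x$.

Average over $x$ and telescope. By fact 2, we can choose a subsequence and parameters $x=x(b)$ with two properties. First, the increments converge to a limit that is at least $n\limsup\mathcal F(S^b,U,jb)$. Second, the system $Z(b,M-2,1)$ satisfies the GG identities in the limit, with some path $q$. By facts 1, 3 and 4, adding finitely many measurements preserves the limiting array. In particular $I_2\to jV(q)$.

**The cavity covariance.** Take step paths $q^i\to q$. The functions $\Gamma_{q^i}$ are bounded by $\|\ell'\|_\infty^2$ and are $\|\ell''\|_\infty^2$-Lipschitz. Along a subsequence they converge uniformly to a function $\Gamma$, and (8) holds at $q$ with this $\Gamma$. Set

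$$P_{12}=N^{-1}\sum_\mu\ell'(Y_\mu(s^1))\,\ell'(Y_\mu(s^2)).$$

The denominators of $I_1$ and $I_3$ both contain at least two measurements more than $Z(b,M-2,1)$. By exchangeability, the first two moments of $P_{12}$ may be computed from these two.

On a cascade, two added measurements follow independent copies of (6). For each of them, two replicas that branch at time $t$ give the mean product $\mathbb Ea_t^{*2}$. Facts 3 and 4 now yield, in both systems and for every continuous $\psi$,

$$\mathbb E\langle P_{12}\psi(R_{12})\rangle\to\alpha\int_0^1\Gamma(q)\psi(q),\qquad\mathbb E\langle P_{12}^2\rangle\to\alpha^2\int_0^1\Gamma(q)^2.$$

Hence $P_{12}-\alpha\Gamma(\max(R_{12},0))\to0$ in $L^2$. The same computation with one replica shows that $P_{11}$ and $N^{-1}\sum\ell''(Y_\mu)$ converge in $L^2$ to constants $c'$ and $c''$, common to the two systems.

**Conclusion.** Put $p=\alpha\Gamma\circ q$. The Gaussian term in (A.2) has covariance $P_{12}\,\varepsilon^1\cdot\varepsilon^2$ in $I_1$ and $nP_{12}R_{12}$ in $I_3$. Evaluating on cascades,

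$$I_1\to n\Psi_S(p)-\frac{nv}2(c'-c''),\qquad I_3\to\frac n2\int pq-\frac{nv}2(c'-c'').$$

The increments therefore converge to $n[\Psi_S(p)+\alpha V(q)-\frac12\int pq]$. By (8), $q$ attains the infimum that defines $C_\alpha(p)$. This proves (b). ∎

## Appendix B. Proof of Theorem 3

### B.1. Reductions

Given $\xi$, the variance of $\min\mathcal H$ is $o(N^2)$, by the Poincaré and Efron–Stein inequalities. So it suffices to study $E_N(\xi)=N^{-1}\mathbb E[\min\mathcal H\mid\xi]$.

This function is invariant under permutations. If $\xi$ and $\xi'$ have norms close to $\sqrt N$, rotating one direction onto the other gives $|E_N(\xi)-E_N(\xi')|\le C|\xi-\xi'|/\sqrt N$. Thus $E_N$ is Lipschitz in the empirical law of $\xi$, for the Wasserstein distance $W_2$.

Next we regularize the loss. Let $\ell^\Lambda$ be $\ell$ with its slope truncated to $[-\Lambda,\Lambda]$. For large $\Lambda$, wherever $\ell\ne\ell^\Lambda$ we have $|h|>\Lambda/L$ and $\ell^\Lambda(h)\ge c|h|$. Hence $\ell-\ell^\Lambda\le\psi(\ell^\Lambda)$, where $\psi(u)=Cu^21_{u\ge c\Lambda/L}$ is nondecreasing. For a fresh measurement, Jensen's inequality and Chebyshev's correlation inequality give

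$$0\le\mathbb E\ln\langle e^{-\beta\ell^\Lambda}\rangle-\mathbb E\ln\langle e^{-\beta\ell}\rangle\le\beta\,\mathbb E\psi\big(\ell^\Lambda(w+\sqrt vz)\big).$$

The last expectation vanishes as $\Lambda\to\infty$. Mollify $\ell^\Lambda$, and replace the losses one at a time. It follows that, for any $\epsilon>0$, Proposition 5 applies to $\beta\ell$ with an error $O(\beta\epsilon)$. In part (b) the paths are bounded by $\beta^2K$, where $K=K(\epsilon)$ does not depend on $\beta$.

### B.2. The measurement term

Let $U(s)=\sum r(m\xi_i+s_i)$. For a trial with $\gamma_k<\beta$, use $\beta U$, $\beta\ell$ and the path $\beta^2p$ with jump points $\gamma/\beta$. By (8), averaging $q$ over the intervals between these points does not increase $V$. So in $C_\alpha$ we may take $q$ constant on those intervals. Summation by parts gives

$$\frac{\Psi_S+C_\alpha}\beta=A_S(\tau)+B^\beta(\tau)+O\Big(\frac{\ln|S|}{\beta n}\Big),\qquad A_S(\tau)=\frac1nT_{\gamma,p}\big[\min_S(U-h\cdot s)\big],\tag{B.1}$$

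where

$$B^\beta=\inf_{q_k\le v}\Big\{\alpha\mathbb E_wT_{(\gamma,\beta),(q,v)}[\ell(w+\cdot)]+\frac\beta2(v-q_k)p_k+\frac12\sum_{l=1}^k\gamma_l(p_lq_l-p_{l-1}q_{l-1})\Big\}.$$

We claim that

$$B\le\Big(1+\frac{\gamma_k}\beta\Big)B^\beta+\frac\alpha{2\beta},\qquad B^\beta\le B+\frac\alpha{2\beta}\Big(\frac{\mathbb Ew^2}v+\ln(1+L\beta v)\Big).\tag{B.2}$$

Put $\chi=\beta(v-q_k)$. The function $u\mapsto\ell(u)+(u-h)^2/(2\chi)$ has curvature between $1/\chi$ and $1/\chi+L$. So the step with exponent $\beta$ produces a function between $\ell_\chi$ and $\ell_\chi+\ln(1+L\chi)/(2\beta)$.

For the first inequality, raise $q_k$ to $v$. Since $\ell_\chi''\le1/\chi$, the recursion grows by at most $1/(2\beta)$. The last term grows by $\gamma_kp_k\chi/(2\beta)$, and all terms are nonnegative.

For the second, take $(q,\chi)$ in (5) and replace $q$ by $cq$, where $c=\max(1-\chi/(\beta v),0)$. If $c>0$, convexity and $\ell_\chi(w)\le w^2/(2\chi)$ give $\ell_\chi(w+\sqrt c\,h)\le\ell_\chi(w+h)+w^2/(2\beta v)$. If $c=0$, use $\ell_{\beta v}(w)\le w^2/(2\beta v)$.

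### B.3. The signal term

Consider laws $\nu$ of $(\xi,z_0,\dots,z_k,s)$ in which $\xi$ has its given law and $\mathbb Es^2<\infty$. Let $D_l$ be the mean relative entropy of $z_l$, given $\xi,z_0,\dots,z_{l-1}$, with respect to $\mathcal N(0,1)$. We require $D_l<\infty$, and $D_l=0$ when $\gamma_l=0$. With $h=\sum_l\sqrt{p_l-p_{l-1}}\,z_l$, put

$$I(\nu)=\mathbb E[r(m\xi+s)-hs]+\sum_{\gamma_l>0}D_l/\gamma_l,\qquad\mathcal A(u,c)=\inf\{I(\nu):\mathbb Es^2=u,\ \mathbb E\xi s=c\}.$$

The Gibbs variational principle, applied at each level, gives

$$\mathbb E_\xi T_{\gamma,p}\phi=\inf_\nu\big\{I(\nu)+\hat Q(\mathbb Es^2-v)/2-\hat m\,\mathbb E\xi s\big\}.$$

To justify this, first restrict $s$ to a bounded interval, and then use monotone convergence.

Relative entropy is jointly convex, so $\mathcal A$ is convex. The entropy inequality gives

$$\mathbb Eh^2\le4p_k\Big(1+\sum_lD_l\Big),\tag{B.3}$$

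so $\mathcal A$ is finite near $(v,0)$. Convex duality now yields

$$A(\tau)=\mathcal A(v,0).\tag{B.4}$$

Moreover, each subgradient $(-\hat Q/2,\hat m)$ of $\mathcal A$ at $(v,0)$ attains the supremum in (4).

### B.4. The two bounds

Put $\delta=\beta^{-2}$. Let $S\subset D_n$ be a $\delta\sqrt n$-net with $\ln|S|=O(n\ln\beta)$.

For the lower bound, take $n=N$. Passing to $S$ changes $E_N$ by $O(\delta)$. The multiplier terms in (4) sum to zero on $D_N$, so $A_S(\tau)\ge N^{-1}\sum_iT_{\gamma,p}\phi|_{\xi=\xi_i}$. Apply the law of large numbers, Proposition 5(a), (B.1) and (B.2). Letting $\beta\to\infty$ and $\epsilon\to0$ gives $\liminf E_N\ge A(\tau)+B(\tau)$.

For the upper bound, fix $\epsilon$ and $\beta\ge2$. The Lipschitz constants of $\Psi_S$ and $C_\alpha$ do not depend on $n$. So, up to an error $\epsilon$, the supremum in Proposition 5(b) may be taken over a finite set of trials that does not depend on $n$. For each of them, choose $\nu$ within $\epsilon$ of the infimum (B.4). By (B.3) and $\gamma_k<\beta$, we have $\mathbb Eh^2\le C_K^2\beta^2$.

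Take $n$ independent copies of $\nu$, and move the vector $s$ to the nearest point of $S$. By the law of large numbers, the mean square displacement is at most $(\delta^2+o(1))n$. The Gibbs principle in $\mathbb R^n$, conditionally on $\xi_1,\dots,\xi_n$, gives

$$A_S(\tau)\le A(\tau)+2\epsilon+O(C_K\beta\delta)$$

with probability tending to one. Fix a large $n$ and a realization for which this holds for all the chosen trials, and whose empirical law is within $\epsilon$ of the law of $\xi$ in $W_2$.

Repeat this realization $b$ times, so that $S^b\subset D_{nb}$. Take $j=\lfloor\alpha n\rfloor+1$; extra measurements only increase $\mathcal H$. Dimensions not divisible by $n$ are handled by padding with zeros and rescaling. Proposition 5(b), (B.1), (B.2) and the $W_2$ continuity give

$$\limsup E_N\le\sup_\tau(A+B)+O\big(\epsilon+1/n+(C_K+\ln\beta)/\beta\big).$$

Let $n\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$. ∎

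## Appendix C. Proof of Theorem 1

Let $\tilde\Phi=\mathrm{diag}(y)\Phi$ and $\bar\xi=\sqrt N\xi/|\xi|$. A point of the sphere has the form $x=m\bar\xi+s$, with $s\in D_N$ and $v=1-m^2$. Conditionally on $\xi$,

$$(\tilde\Phi x)_\mu=m|z_\mu|+g_\mu\cdot s/\sqrt N,$$

where $z_\mu\in\mathbb R$ and $g_\mu\in\xi^\perp$ are independent standard Gaussians. Replacing $\bar\xi$ by $\xi$ changes $\|x\|_1$ by $o(N)$.

**Rounding to a consistent vector.** We first show that, with probability tending to one,

$$|\tilde\Phi^{\mathsf T}a|\ge c|a|\quad\text{for all }a\ge0,\qquad c=c(\alpha)>0.\tag{C.1}$$

Choose $d>0$ with $\alpha\mathbb E(z'-d|z|)_+^2\le1/16$, where $z'$ is another standard Gaussian. Let $|a|=1$. If $\sum a_\mu|z_\mu|\ge\sqrt N/(4d)$, the component of $\tilde\Phi^{\mathsf T}a$ along $\xi$ is at least $1/(4d)$. The remaining $a$ satisfy

$$a\cdot z'\le\sqrt N/4+\Big(\sum_\mu(z'_\mu-d|z_\mu|)_+^2\Big)^{1/2},$$

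so they form a set of Gaussian width at most $(1/2+o(1))\sqrt N$. Gordon's theorem [5] bounds $|\sum a_\mu g_\mu|$ below, on this set, by $\sqrt N$ minus the width minus $o(\sqrt N)$. This proves (C.1).

Let $x'$ be the projection of $x$ onto the cone $\{\tilde\Phi x\ge0\}$. Then $x'-x=\tilde\Phi^{\mathsf T}a$, with $a\ge0$ and $a\cdot\tilde\Phi x'=0$. Thus $|x'-x|^2\le|a||(\tilde\Phi x)_-|$, and (C.1) gives $|x'-x|\le|(\tilde\Phi x)_-|/c$. Normalize $x'$, or use $f_N\le1$ if $x'=0$. With $K_0=4/c^2$, we obtain

$$f_N\le\|x\|_1/N+\sqrt{K_0/N}\,|(\tilde\Phi x)_-|\quad\text{whenever }|x|=\sqrt N.\tag{C.2}$$

**The limit.** For $\lambda>0$, let $f_N^\lambda(m)$ be the minimum of $\|x\|_1/N+|(\tilde\Phi x)_-|^2/(2\lambda N)$ on the sphere at direction cosine $m$. By (C.2),

$$f_N^\lambda(m_N)\le f_N\le\min_mf^\lambda_N(m)+K_0\lambda/2.\tag{C.3}$$

Apply Theorem 3 with $\ell(h)=h_-^2/(2\lambda)$. Its envelope is $h_-^2/(2(\chi+\lambda))$. So, in the notation (3)–(5), $f_N^\lambda(m)$ converges for $|m|<1$ to

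$$f^\lambda(m)=\sup_\tau\Big\{A+\inf_{q,\ \chi\ge\lambda}J-\lambda p_k/2\Big\}.\tag{C.4}$$

With probability tending to one, the functions $f_N^\lambda$ are uniformly Lipschitz in $\arccos m$. The convergence is therefore uniform on $[-1,1]$, and the limit is continuous. At the endpoints, $f^\lambda(1)=\mathbb E|\xi|$ and $f^\lambda(-1)=\mathbb E|\xi|+\alpha/(2\lambda)$.

The expression in braces lies between $A+B-\lambda p_k/2$ and $A+B$. Hence $f^\lambda\uparrow f$ as $\lambda\downarrow0$. It follows that $f$ is lower semicontinuous and $\min f^\lambda\uparrow f_*$. Also, the compact sets $\{f^\lambda\le f_*+\lambda\}$ decrease to $\operatorname{argmin}f$. Both limits in the theorem now follow from (C.3).

**Bounds on $f_*$.** For $|m|<1$, take $k=0$, $\hat Q=p_0$ and $\hat m=-p_0m$. As $p_0\to0$, we get $A\ge-O(p_0)$, whereas $B=(\alpha p_0\mathbb E(w+\sqrt vz)_-^2)^{1/2}$. So $f>0$ everywhere, and $f_*>0$.

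Next apply (C.2) to the normalization of $\xi+t(\xi\,\mathbb E|\xi|-\mathrm{sign}\,\xi)$, with $\mathrm{sign}\,0=0$. As $N\to\infty$, its $l_1$-norm per entry tends to $\mathbb E|\xi|-t\rho(1-2/\pi)+o(t)$. The quantity $|(\tilde\Phi x)_-|^2/N$ tends to a limit that is $O(t^3)$. Small $t>0$ gives $f_*<\mathbb E|\xi|$. ∎

## Appendix D. Proof of Theorem 2

We use (3), but regard $v>0$ as independent of $m$, and write $\mathcal G(v;\tau)=A+B$. In this appendix $\gamma(u)=\gamma_l$ for $u\in(p_{l-1},p_l]$.

### D.1. Preliminary estimates

Let $a\le0$ be a martingale, and put $P(t)=\alpha\mathbb Ea_t^2$ and $c(a)=\alpha\mathbb Ea_v(w+W_v)$. Since $\ell_\chi^*(a)=\chi a^2/2$ for $a\le0$, Lemma 4 gives

$$J\ge c(a)+\frac\chi2\big(p_k-P(v)\big)+\frac12\sum_{l<k}(\gamma_{l+1}-\gamma_l)\Big(p_kv-p_lq_l-\int_{q_l}^vP\Big).\tag{D.1}$$

Let $\theta$ be the inverse of $P$, extended by $0$ below $P(0)$ and by $v$ above $P(v)$. If $p_k\ge P(v)$, the minimum over $q_l$ of the last bracket is $\int_{p_l}^{p_k}\theta$. Consequently,

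$$B(\tau)\ge c(a)+\frac12\int_0^{p_k}\gamma(u)\theta(u)\,du\quad\text{for every trial with }p_k=P(v).\tag{D.2}$$

Now let $p_k>0$. Let $(q,\chi)$ minimize $J$ subject to $\chi\ge\lambda$, and take its martingale $a^*$. Then $P(0)>0$, and $P$ is continuous and strictly increasing.

Equality holds in (D.1) at each point for the martingale of that point, and $P$ depends continuously on the point. Applying (D.1) in both directions shows that its two sides have the same directional derivatives at $(q,\chi)$. The right side is convex, so $(q,\chi)$ minimizes it too. Hence $P(v)\le p_k$, with equality if $\chi>\lambda$, and

$$\min_{q,\ \chi\ge\lambda}J=c(a^*)+\frac\lambda2\big(p_k-P(v)\big)+\frac12\int_0^{p_k}\gamma\theta.\tag{D.3}$$

At the times $q_l$, the process (6) has density $\prod_le^{-\gamma_l(F_l-F_{l-1})}$ with respect to $w+W$. This is at least $e^{-\gamma_kF_k}$, because all $F_l\ge0$. With $Y=w+W_v$ we get, for small $\chi$,

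$$P(v)\ge\alpha\chi^{-2}\,\mathbb E\big[Y_-^2e^{-\gamma_kY_-^2/(2\chi)}\big]\ge c\chi^{-1/2}.$$

So $\chi$ stays away from zero as $\lambda\to0$. The infimum $B(\tau)$ is therefore attained, on a compact set. Each minimizer has $P(v)=p_k$ and gives equality in (D.2).

For the signal term, apply to $\phi$ one step of (2) with exponent $\gamma$ and variance $d$. Keeping $s$ fixed inside the average shows that

$$\text{the result is at most }\ \phi|_{\hat Q\to\hat Q-\gamma d}-\gamma dv/2.\tag{D.4}$$

If $\tau'$ arises from $\tau$ by replacing each $p_l$ by $\min(p_l,p')$, where $p'\le p_k$, it follows that

$$A(\tau)\le A(\tau')-\frac v2\int_{p'}^{p_k}\gamma.\tag{D.5}$$

### D.2. Proof of (a)

In (D.3), truncate the trial at $p'=P(v)$. Since $\theta=v$ above $p'$, (D.2) and (D.5) turn (C.4) into

$$f^\lambda(m)=\sup_\tau\{A+B-\lambda p_k/2\}.$$

Thus $f^\lambda(m)$ is convex in $\lambda$. It is also concave in $1/\lambda$, being a limit of minima of affine functions of $1/\lambda$. Hence it is continuously differentiable. Along any maximizing sequence, $p_k$ tends to $\bar p(\lambda)=-2\partial_\lambda f^\lambda(m)$, and $A+B$ tends to $f^\lambda(m)+\lambda\bar p(\lambda)/2$.

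By (C.3), $f^\lambda(m)+K_0\lambda/2\ge f_*$. If $\bar p\le K_0$ everywhere, let $\lambda\to0$. Otherwise choose $\lambda$ with $\bar p(\lambda)=K_0$, which is possible because $\bar p(\lambda)\to0$ as $\lambda\to\infty$. In both cases $\sup_kf_{k,K}(m)\ge f_*$ for $K>K_0$. The reverse inequality holds at a minimizer of $f$, and such a minimizer lies in $(-1,1)$ by Theorem 1. ∎

### D.3. Proof of (b)

Suppose that $f_{k,K}\ge f_*$ on $(-1,1)$. Fix a minimizer $m$ of $f$, and put $v_0=1-m^2>0$.

**Step 1: an optimal trial with positive slope.** The scaling $(m,v,\gamma,p)\to(cm,c^2v,\gamma/c,p)$ multiplies $\mathcal G$ by $c$. So for $v_n\downarrow v_0$ there are $k$-step trials $\tau_n$, with $p_k\le K$, such that

$$\mathcal G(v_n;\tau_n)\ge f_*\sqrt{m^2+v_n}-(v_n-v_0)^2,\qquad\mathcal G(v_0;\tau_n)\le f_*.$$

By (4), $A$ is convex in $v$. Rescaling time in (D.2) shows that $B$ is touched from below, at every $v$, by a function $c_0+c_1\sqrt v+c_2v$ with $|c_1|\le\sqrt{\alpha K}$. Hence $\mathcal G(v;\tau_n)+Cv^2$ is convex near $v_0$, with $C$ independent of $n$. For $v>v_0$ close to $v_0$, this gives

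$$\liminf_n\mathcal G(v;\tau_n)\ge f_*+\frac{f_*}2(v-v_0)-C(v-v_0)^2.\tag{D.6}$$

Pass to a subsequence along which all parameters converge in $[0,\infty]$. If some exponents diverge, let $j$ be the first such level, and delete the levels $l\ge j$. By (D.5), the deletion raises $A$ by at least $\frac v2\sum_{l\ge j}\gamma_l(p_l-p_{l-1})$. It lowers $B$ by at most the same amount plus $o(1)$. To see this, take $q_j=\dots=q_k=v$ and $\chi=\lambda$ in (5), apply the second inequality of (B.2) with $\beta=\gamma_j$, and let $\lambda\to0$ slowly.

The remaining parameters converge to a trial $\tau$, whose number of steps we again call $k$. Both $A$ and $B$ are upper semicontinuous in the trial, by (B.4) and (5). So $\mathcal G(v;\tau)$ obeys the lower bound in (D.6). By continuity in $v$, $\mathcal G(v_0;\tau)=f_*$. Thus $\tau$ is optimal among *all* trials at $v_0$, and the right derivative of $\mathcal G(\cdot;\tau)$ there is at least $f_*/2$.

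We have $p_k>0$. Otherwise $B=0$ and $A=\inf\{\mathbb E|m\xi+s|:\mathbb Es^2=v,\ \mathbb E\xi s=0\}$. This is nonincreasing in $v$, as one sees by adding rare, large, symmetric values to $s$.

**Step 2: the slope inequality.** From now on $v=v_0$. Choose a minimizer $(q,\chi)$ of $J$ with the smallest $\chi$. Let $X,P,\theta$ belong to it, and put $\pi=\mathbb P(X_v<0)$.

By (B.4), the right derivative of $A$ in $v$ is $-\hat Q/2$ for some optimal pair $(\hat Q,\hat m)$. Since $P(v)=p_k$, the right derivative of $B$ is at most

$$\partial_vJ=\frac\alpha2\mathbb E\big[\ell_\chi''-\gamma_k\ell_\chi'^2\big](X_v)+\frac{\gamma_kp_k}2=\frac{\alpha\pi}{2\chi}.$$

Therefore

$$\alpha\pi/\chi\ge\hat Q+f_*.\tag{D.7}$$

**Step 3: optimality of the signal term.** The function $\gamma$ vanishes on $(0,P(0))$. Otherwise, setting it to zero there would not decrease $B$, by (D.2). It would strictly increase $\mathbb E_\xi T_{\gamma,p}\phi$, by Jensen's inequality.

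It follows that $\hat Q>\int\gamma$. Indeed, if not, (D.4) makes the recursion at time $P(0)$ equal to $-\infty$ whenever $|h+\hat m\xi|>1$.

By the Brascamp–Lieb inequality, the solution $\phi(u,h)$ of the recursion then satisfies $-(\hat Q-\int\gamma)^{-1}\le\phi''\le0$. So the diffusion (6) for $\phi$, started at zero, is well defined. Call it $H_u$, and put $\kappa(u)=\mathbb E\phi'(u,H_u)^2$.

At $u=p_k$ we have $\phi'=-s$, where $s$ is the minimizer in (4). Also $\phi''=-1/\hat Q$ where $m\xi+s\ne0$, and $\phi''=0$ almost everywhere else. Let $\hat\rho$ be the probability that $m\xi+s\neq0$ at $h=H_{p_k}$.

Optimality in $\hat Q$ gives $\kappa(p_k)=v$. Now increase $p_k$. The quantity $\mathbb E_\xi T_{\gamma,p}\phi$ changes at the rate $-(\hat\rho/\hat Q+\gamma_kv)/2$. By the envelope theorem and the choice of $\chi$, $B$ changes at the rate $(\chi+\gamma_kv)/2$. Since $\tau$ is optimal,

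$$\hat\rho\ge\chi\hat Q.\tag{D.8}$$

**Step 4: one more step improves the trial.** Itô's isometry gives the left derivatives $\kappa'(p_k)=\hat\rho/\hat Q^2$ and $P'(v)=\alpha\pi/\chi^2$. By (D.7) and (D.8),

$$\kappa'(p_k)P'(v)\ge1+f_*/\hat Q>1.$$

Since $\theta(p_k)=\kappa(p_k)=v$, we have $\theta>\kappa$ on some interval $(p_k-\epsilon,p_k)$. Raise $\gamma$ by $\Delta>0$ on that interval, which gives another trial. Differentiating the equation for $\phi$ and using the Feynman–Kac formula, we find that $\mathbb E_\xi T_{\gamma,p}\phi$ changes by $-\frac\Delta2\int_{p_k-\epsilon}^{p_k}\kappa+o(\Delta)$. By (D.2), $B$ increases by at least $\frac\Delta2\int_{p_k-\epsilon}^{p_k}\theta$. For small $\Delta$ the total change is positive, contradicting the optimality of $\tau$. ∎
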